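# A short proof of the minimax rate of dilated convolutional networks with infinite dimensional inputs and outputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nishimura and Suzuki (2024) stated that least squares over dilated convolutional neural networks (CNNs) attains the minimax rate $n^{-(2-r)a^\dagger/(2a^\dagger+1)}$ for operators with $\gamma$-smooth, polynomially decaying outputs. We give an elementary, self-contained proof of the upper and lower bounds. One truncation rule handles all values of $p$ and $q$, one cosine network replaces the product networks, and a hypercube replaces the packing arguments. The proof covers both types of smoothness and both convolutional architectures, with a smaller power of $\log n$. The printed theorem needs two corrections. Its clipping levels are too low for its targets, and for anisotropic smoothness, or tied smallest exponents, a factor $n^{o(1)}$ is missing. We give counterexamples for both and prove the corrected theorem.

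## 1 INTRODUCTION

Networks that generate images or convert speech map one very long vector to another. A theory of such tasks should give error bounds that remain meaningful when both lengths are infinite.

For scalar outputs and a fixed input dimension, nearly optimal rates for ReLU networks were obtained by Schmidt-Hieber (2020) and Suzuki (2019). Okumoto & Suzuki (2022) treated infinite dimensional inputs, using dilated CNNs to select the coordinates along which the target is least smooth. Nishimura & Suzuki (2024), cited below as NS, passed to infinite dimensional outputs. Their main result, the minimax optimality of dilated CNNs, consists of their Theorems 2 and 3 and rests on their approximation bound, Theorem 1.

Theirs is the only proof we know. Its upper bound imports the scalar approximation and estimation theorems of Okumoto & Suzuki (2022), the sinusoid networks of Perekrestenko et al. (2018) and the product networks of Yarotsky (2017). It treats $q\le2$ and $q>2$ separately. Its lower bound combines the entropy method of Yang & Barron (1999) with a packing construction of Raskutti et al. (2012).

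In related work, Reinhardt et al. (2024, Corollary 2.7) proved a Hilbert-valued oracle inequality by chaining. It multiplies the entropy by a uniform bound on the squared output norm, which the assumptions of NS on the target do not supply in general.

**Our contributions.** Our proof uses none of these results. The external tools are textbook facts such as Parseval's identity and Pinsker's inequality.

1. For approximation, we keep a frequency block exactly when its possible squared size is at least its dimension divided by $n$. This removes the case distinction in $q$. A ridge basis then removes all multiplication networks.
2. For estimation, we apply one elementary maximal inequality twice: to the noise in all outputs jointly, and to the random design one output at a time.
3. For the lower bound, we use one hypercube of uniformly small functions. It lies in the target class for every $p$ and $q$.

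Section 4 explains how our statements differ from those of NS.

## 2 PROBLEM SETTING AND NOTATIONS

**Problem setting.** Let $\mathcal M=[0,1]^\infty$ carry the product Lebesgue measure $\lambda^\infty$, and let $P_X$ have a bounded density with respect to it. We observe $n$ independent copies $(x^{(k)},y^{(k)})$ of
$$Y=f^\circ(X)+\xi,\qquad X\sim P_X,\qquad f^\circ:\mathcal M\to\mathbb R^\infty .$$
The components $\xi_i\sim\mathcal N(0,\sigma_i^2)$ are independent of each other and of $X$, and $\sigma_i\le\bar\sigma$. The loss is $\|f-f^\circ\|_{P_X}^2=\sum_i\|f_i-f_i^\circ\|^2_{L^2(P_X)}$. The norms $\|\cdot\|_p$ refer to $\lambda^\infty$, so $\|\cdot\|_{P_X}\lesssim\|\cdot\|_2$. Implied constants depend on the fixed parameters of the problem, but not on $n$ or $f^\circ$. Throughout, $n$ is sufficiently large.

**Notations.** For a finitely supported sequence $s$ of nonnegative integers, put $|s|=\sum_js_j$ and
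$$J(s)=\{l\in\mathbb Z^\infty:\lfloor2^{s_j-1}\rfloor\le|l_j|<2^{s_j}\text{ for all }j\},\qquad |J(s)|=2^{|s|}.$$
Let $\delta_s$ be the Fourier projection onto the frequencies in $J(s)$. Since $J(s)=-J(s)$, the Hartley functions
$$e_l(x)=\sqrt2\cos(2\pi\langle l,x\rangle-\pi/4),\qquad l\in J(s),$$
form a real orthonormal basis of its range. For $p,q\ge1$, the $\gamma$-smooth norm is
$$\|g\|_{\mathcal F^\gamma_{p,q}}=\big\|\big(2^{\gamma(s)}\|\delta_sg\|_p\big)_s\big\|_{\ell^q}.$$

Fix $\eta>0$ and a positive sequence $a=(a_j)$ of one of two kinds:

- *Polynomial growth:* $a$ is nondecreasing, $a_1<a_2$ and $a_j\gtrsim j^\eta$.
- *Sparsity:* $a_j\gtrsim\log j$, and the $j$-th smallest entry is at least $j^\eta$.

Let $\mu$ be the multiplicity of the smallest entry. The two types of smoothness, together with an auxiliary function $\nu$, are as follows.

| | $\gamma(s)$ | $a^\dagger$ | $\nu(u)$ |
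|---|---|---|---|
| mixed | $\sum_ja_js_j$ | $\min_ja_j$ | $(1+u)^{\mu-1}$ |
| anisotropic | $\max_ja_js_j$ | $(\sum_j1/a_j)^{-1}$ | $\prod_j(1+u/a_j)$ |

**Assumption 1.** We have $\beta:=a^\dagger-v>0$, where $v=\max\{1/p-1/2,0\}$. For some $0<r<1$ and $B_2,B_\infty>0$, and for all $i$,
$$\|f_i^\circ\|_{\mathcal F^\gamma_{p,q}}\le1,\qquad\|f_i^\circ\|_2\le B_2i^{-1/r},\qquad\|f_i^\circ\|_\infty\le B_\infty .$$

These are the assumptions of NS. For both types of smoothness,
$$\gamma(s)\ge a^\dagger|s|,\qquad\nu(u+u')\le\nu(u)\nu(u'),\qquad\log\nu(u)=o(u).\tag{1}$$
In the anisotropic case, the last property follows by dominated convergence from $u^{-1}\log(1+u/a_j)\le1/a_j$. If $\eta>1$, comparison with an integral gives $\log\nu(u)\lesssim u^{1/\eta}$.

Finally, set
$$t=\log_2n,\quad\theta=\frac1{2\beta+1},\quad N=n^\theta,\quad d=\lceil N^{r\beta}\rceil,\quad\rho_n=\nu(t),\quad R_n=n^{-\frac{(2-r)\beta}{2\beta+1}}.$$
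Then
$$dN/n\asymp d^{1-2/r}\asymp R_n.\tag{2}$$
We always have $\rho_n=n^{o(1)}$. For mixed smoothness with a unique smallest $a_j$, we have $\rho_n=1$.

## 3 APPROXIMATION AND ESTIMATION ERRORS OF DILATED CNNS

**Definition 2 (Dilated CNNs).** A dilated CNN first applies $L'$ linear layers to $x\in\mathcal M$, viewed as a single channel. Each layer has $C$ output channels, and layer $k$ is
$$Z\mapsto\Big(\sum_{c'}\sum_{j=0}^{W'-1}F^{(k)}_{c,c',j}\,Z_{c',\,m+jW'^{\,k-1}}\Big)_{c\le C,\ m\ge1},\qquad|F^{(k)}_{c,c',j}|\le1.$$
The $C$ values at position $m=1$ then enter a fully connected ReLU network (FNN). The FNN has $L$ affine layers, all dimensions at most $W$, and at most $S$ nonzero parameters, each bounded by $B$ in absolute value. Output $i$ is clipped to $[-b_i,b_i]$, and the output vector is extended by zeros.

As in NS, we take $L'=1$ and $W',C\asymp t^{1/\eta}$ under polynomial growth. Under sparsity we take $W'=3$, $L'\asymp t$ and $C\asymp t^{1/\eta}$. The constants are taken sufficiently large. For a sufficiently large constant $K$ and any $\tau$ with $t\le\tau\le\max\{t,t^{1/\eta}\}$, we allow all FNN sizes such that
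$$\begin{gathered}Kt^2\le L\lesssim\tau^2,\qquad K\max\{\rho_nN,d\}\le W\le n^{O(1)},\\ K\rho_nNd\le S\lesssim\tau^2\rho_nNd,\qquad K\le B\le2^{O(\tau)}.\end{gathered}\tag{3}$$
For the largest $\tau$, these include the sizes of NS, with $N$ replaced by $\rho_nN$.

The clipping must not cut off the target. We treat two ways to ensure this, and $\bar{\mathcal P}$ denotes the network class in either one.

- **(A) Unrestricted networks.** The levels $(b_i)$ form a fixed positive square-summable sequence, and the target satisfies $\|f_i^\circ\|_\infty\le b_i$. The choice $b_i=B_2i^{-1/r}$ gives the class of NS.
- **(B) Unrestricted targets.** We take $b_i=B_\infty$ and require only Assumption 1 of the target. The FNN has $d$ outputs, and at most $S_0=KL\rho_nN$ of its nonzero parameters precede the last layer.

If $\beta>1/(2-r)$, and in particular if $\beta\ge1$, Assumption 1 itself provides levels as in (A); see Remark 7. In that range, neither the targets nor the networks need an extra restriction.

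### 3.1 APPROXIMATION ERROR OF DILATED CNNS

**Theorem 1 (Approximation error).** Under Assumption 1 and either (A) or (B), some $f\in\bar{\mathcal P}$ satisfies $\|f-f^\circ\|_2^2\lesssim\rho_nR_n$.

Here $n$ need not be an integer. In terms of the parameter $T=a^\dagger\log_2N$ used by NS, $R_n^{1/2}=2^{-(1-r/2)(1-v/a^\dagger)T}$.

### 3.2 ESTIMATION ERROR OF DILATED CNNS

Let $\mathcal R_n^*=\inf_{\hat f}\sup_{f^\circ}\mathbb E\|\hat f-f^\circ\|_{P_X}^2$. The infimum is over all estimators and the supremum is over the targets in Assumption 1.

**Theorem 2 (Minimax lower bound).** Let $p\ge2$, $P_X=\lambda^\infty$ and $\sum_{i\le d}\sigma_i^2\gtrsim d$. Then $\mathcal R_n^*\gtrsim R_n$ for mixed smoothness, and $\mathcal R_n^*\gtrsim\rho_n^{-4}R_n$ for anisotropic smoothness. Both bounds persist if the targets must also satisfy $\|f_i^\circ\|_\infty\le B_2i^{-1/r}$.

Now let $\hat f$ be any measurable minimizer over $\bar{\mathcal P}$ of
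$$\sum_{k\le n}\big(\|f(x^{(k)})\|_{\ell^2}^2-2\langle f(x^{(k)}),y^{(k)}\rangle\big).$$
This is least squares, with the possibly infinite constant $\sum_k\|y^{(k)}\|_{\ell^2}^2$ removed.

**Theorem 3 (Estimation error).** Under Assumption 1 and either (A) or (B), for all $p,q\ge1$,
$$\mathbb E\|\hat f-f^\circ\|_{P_X}^2\lesssim\rho_n\,n^{-\frac{(2-r)(a^\dagger-v)}{2(a^\dagger-v)+1}}\,\tau^5 .$$

The factor $\tau^5$ is always smaller than the factor $t^{2/\eta+2}\max\{t^{4/\eta},t^4\}$ of NS. Choosing $\tau=t$ gives $(\log n)^5$ for every $\eta$.

**Limitations.** For anisotropic smoothness, the two bounds match up to $n^{o(1)}$ rather than up to logarithms. When $\beta\le1/(2-r)$, we do not treat unrestricted networks and unrestricted targets simultaneously. The comparison with linear estimators in Section 4 of NS is a separate result, which we do not revisit.

## 4 COMPARISON WITH THE ORIGINAL STATEMENT

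The noise condition in Theorem 2 is implicit in NS, whose proof evaluates $(\sum_{i\le d}\sigma_i^2)^{1/2}$ as being of order $\sqrt d$. There are two substantive differences. NS clip at $B_2i^{-1/r}$ although Assumption 1 gives only $L^2$ decay, and their bounds contain no $\rho_n$. Neither feature can be retained in general.

**Proposition 4.** Let $p=q=2$, $P_X=\lambda^\infty$ and $\sigma_i=1$.

1. For small $B_2$, some target satisfying Assumption 1 has positive distance from $\{f:|f_1|\le B_2\}$.
2. Consider anisotropic smoothness with $a_j=2\cdot4^{\lfloor\log_2j\rfloor}$, which has polynomial growth with $\eta=2$. For some $c>0$, each of
$$\mathcal R_n^*\ge R_ne^{c\sqrt{\log n}},\qquad\mathcal R_n^*\le R_ne^{-c\sqrt{\log n}}$$
holds for infinitely many $n$.
3. Consider mixed smoothness with $a_j=\max\{\mu,j\}$, which is sparse with $\eta=1$. Then $\mathcal R_n^*\gtrsim R_n(\log n)^{(\mu-1)/3}$ for infinitely many $n$.

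By part 1, the estimator as printed is inconsistent on its stated target class. By part 2, both printed anisotropic bounds fail, and no change of estimator can repair the upper one. In that example $\log\rho_n\asymp\sqrt{\log n}$, so our correction has the right order. By part 3, no power of $\log n$ depending only on $\eta$ can cover ties.

## 5 CONCLUSION

The rate $R_n$ is the cost $dN/n$ of estimating $N$ coefficients in each of $d$ outputs. A CNN realizes these coefficients in its last layer, and a hypercube shows that essentially this many must be estimated. It remains to find the exact subpolynomial factor for a general anisotropic sequence.

# A PROOFS OF THEOREMS 1 AND 3

## A.1 PROOF OF THEOREM 1

We retain the plan of Okumoto & Suzuki (2022) and NS: select coordinates by convolution, then compute Fourier features shared by all outputs. Treating Fourier modes as ridge functions goes back at least to Barron (1993); see Ma & Yang (2026) for a recent use with deep networks. Put
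$$w(s)=2\gamma(s)+(1-2v)|s|,\qquad\Lambda_u=\bigcup_{w(s)\le u}J(s).$$
Since $v\le1/2$ and $w(s)=|s|/\theta+2(\gamma(s)-a^\dagger|s|)$, the condition $w(s)\le u$ implies
$$a_js_j\le u\ \text{ for all }j,\qquad|s|\le\theta u-2\theta(\gamma(s)-a^\dagger|s|)\le\theta u.\tag{4}$$

**Lemma 5.** For $u\ge0$ we have $|\Lambda_u|\lesssim2^{\theta u}\nu(u)$. If $\|g\|_{\mathcal F^\gamma_{p,q}}\le1$, then
$$\sum_{w(s)>u}\|\delta_sg\|_2^2\lesssim2^{-(1-\theta)u}\nu(u).$$

**Lemma 6.** For each integer $k\ge1$, there is a ReLU network $\chi$ with $|\chi(y)-\cos(2^ky)|\le2^{-k}$ on $[-1,1]$. Its depth is $O(k^2)$, and its width and weights are bounded by an absolute constant.

The lemmas are proved in A.1.1 and A.1.2.

*Proof of Theorem 1.* Let $\Lambda=\Lambda_t$, so that $|\Lambda|\lesssim\rho_nN$. By (4), each $l\in\Lambda$ has at most $t$ nonzero entries and satisfies $\|l\|_1\le\sum_j(2^{s_j}-1)\le2^{|s|}\le n$. Take $k=\lceil\log_2(8n)\rceil$ in Lemma 6 and define
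$$\tilde e_l(x)=\sqrt2\,\chi\big(2^{-k}(2\pi\langle l,x\rangle-\pi/4)\big),\qquad f_i=\sum_{l\in\Lambda}\langle f_i^\circ,e_l\rangle\,\tilde e_l\quad(i\le d),$$
with $f_i=0$ for $i>d$. The argument of $\chi$ lies in $[-1,1]$, so $|\tilde e_l-e_l|\le1/n$. By Cauchy–Schwarz, $f_i$ is uniformly within $B_2|\Lambda|^{1/2}/n$ of the projection of $f_i^\circ$ onto the frequencies in $\Lambda$, for $i\le d$. Lemma 5 and (2) give
$$\|f-f^\circ\|_2^2\lesssim d\,\frac{\rho_nN}n+\sum_{i>d}i^{-2/r}\lesssim\rho_nR_n.$$
Clipping does not increase this error, because $|f_i^\circ|\le b_i$.

It remains to realize $f$ within the prescribed sizes. By (4), it depends only on coordinates $j$ with $a_j\le t$. There are $O(t^{1/\eta})$ of these. Their indices are $O(t^{1/\eta})$ under polynomial growth and $2^{O(t)}$ under sparsity, hence at most $W'^{L'}$. Give each such $j$ its own channel and write $j-1$ in base $W'$. In that channel, let each layer's filter have a single entry $1$, placed at the corresponding digit. The shifts add up to $j-1$, so the channel delivers $x_j$.

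The FNN runs $|\Lambda|$ copies of $\chi$ in parallel. They are padded to the required depth by the identity $z=z_+-(-z)_+$, where $z_+=\max\{z,0\}$. The hidden layers have width $O(|\Lambda|)$ and $O(|\Lambda|(L+t))=O(|\Lambda|L)$ nonzero parameters. The last layer has $O(d|\Lambda|)$ nonzero parameters. All parameters are $O(1+B_2)$. Since $L\le d$ for large $n$, the network meets (3) and the restriction in (B). ∎

### A.1.1 PROOF OF LEMMA 5

For anisotropic smoothness, (4) leaves at most $\nu(u)$ choices of $s$, each with $2^{|s|}\le2^{\theta u}$.

For mixed smoothness, $\gamma(s)-a^\dagger|s|=\sum_j(a_j-a^\dagger)s_j$ does not involve the $\mu$ coordinates with $a_j=a^\dagger$. Sum $2^{|s|}$ as a geometric series over one of these coordinates, using (4). The other $\mu-1$ have at most $\nu(u)$ joint values. Summing over the remaining coordinates gives
$$|\Lambda_u|\le2\cdot2^{\theta u}\nu(u)\prod_{j:\,a_j>a^\dagger}\big(1-2^{-2\theta(a_j-a^\dagger)}\big)^{-1}.$$
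The product converges because the sorted $a_j$ grow polynomially.

Next let $h=\delta_sg$. Cauchy–Schwarz in the exponential basis gives $\|h\|_\infty\le2^{|s|/2}\|h\|_2$. For $p<2$, inserting this in $\|h\|_2^2\le\|h\|_\infty^{2-p}\|h\|_p^p$ yields Nikol'skii's inequality $\|h\|_2\le2^{v|s|}\|h\|_p$. For $p\ge2$ that inequality is immediate. Whatever $q$ is, $\|h\|_p\le2^{-\gamma(s)}$, so $\|\delta_sg\|_2^2\le2^{|s|-w(s)}$. Grouping the terms by $u+k<w(s)\le u+k+1$, we obtain from (1)
$$\sum_{w(s)>u}2^{|s|-w(s)}\le\sum_{k\ge0}2^{-u-k}|\Lambda_{u+k+1}|\lesssim2^{-(1-\theta)u}\nu(u)\sum_{k\ge0}2^{-(1-\theta)k}\nu(k+1).$$
The last series converges because $\theta<1$ and $\log\nu(k)=o(k)$. ∎

**Remark 7.** Suppose $\beta>1/(2-r)$, so that $\theta<1/2$. The same grouping gives
$$\|g\|_\infty\le|\Lambda_u|^{1/2}\|g\|_2+\sum_{w(s)>u}2^{|s|-w(s)/2}\lesssim\nu(u)2^{\theta u/2}\big(\|g\|_2+2^{-(1-\theta)u/2}\big).$$
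Take $g=f_i^\circ$ and $2^{-(1-\theta)u/2}=i^{-1/r}$. Then $\|f_i^\circ\|_\infty\lesssim i^{-(1-1/(2\beta))/r+o(1)}$, uniformly over the targets. This sequence is square-summable, as (A) requires.

### A.1.2 PROOF OF LEMMA 6

We use the idea of Huybrechs (2025) of folding the argument and unfolding cosine and sine together. Put $y_0=y$ and $y_{j+1}=|y_j|-2^{-j-1}$, so that $|y_j|\le2^{-j}$. Define
$$\Gamma(y)=2^{-k}\big(\cos(2^ky),\,\sin(2^ky)\big),\qquad V_y(c,z)=\Big(c,\frac{|y+z|-|y-z|}2\Big).$$
Both $\Gamma$ and $V_y$ are $1$-Lipschitz for the Euclidean norm. If $|z|\le|y|$, then $V_y(c,z)=(c,\operatorname{sgn}(y)z)$. Since $2^{-k}|\sin(2^ky)|\le|y|$, it follows that $\Gamma(y)=V_y(\Gamma(|y|))$. Writing $O_j$ for the rotation by the angle $2^{k-j-1}$, we get
$$\Gamma(y_j)=V_{y_j}\big(O_j\Gamma(y_{j+1})\big).$$

Run this recursion backwards, starting with $\Gamma(0)$ in place of $\Gamma(y_{2k})$. The initial error is at most $2^{-2k}$, and it never increases. Doubling the first coordinate of the result $k$ times gives $\chi(y)$.

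Each of the $2k$ steps recomputes $y_j$ from a stored copy of $y$, in $O(k)$ layers. Only $y$, $y_j$ and the current pair are stored. All operations are absolute values $|z|=z_++(-z)_+$ or affine maps with bounded coefficients. ∎

## A.2 PROOF OF THEOREM 3

The outputs share parameters, so the components of $\hat f$ need not be scalar least squares estimators. The next lemma deals with this. Its first step is an offset argument in the style of Liang et al. (2015). Nets are subsets of the class and are taken in the uniform norm over inputs and components.

**Lemma 8.** Let $\hat f$ be a least squares estimator over a class $\mathcal G$ of maps whose components beyond the $m$-th vanish. Suppose $|g_i|,|f_i^\circ|\le b_i$ for $g\in\mathcal G$ and $i\le m$. Suppose $\mathcal G$ has a $\delta$-net of size at most $e^H$, and $\{g_i:g\in\mathcal G\}$ has one of size at most $e^{H_i}$. Then
$$\mathbb E\|\hat f-f^\circ\|_{P_X}^2\le4\inf_{g\in\mathcal G}\|g-f^\circ\|_{P_X}^2+\frac{16\bar\sigma^2H+8\sum_{i\le m}b_i^2H_i}n+20\delta\sum_{i\le m}(b_i+\bar\sigma).$$

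*Proof of Theorem 3.* We count networks by the usual rounding argument, as in Schmidt-Hieber (2020). Let $Q=L+L'$, $A=\max\{B(W+1),CW'\}$ and $\delta=1/(nW)$.

In the sup norm, each layer is $A$-Lipschitz and maps the ball of radius $z\ge1$ into the ball of radius $Az$. On the first ball, moving its parameters by at most $\epsilon$ changes its value by at most $\epsilon Az$. By telescoping, moving all parameters by at most $\epsilon$ changes the network output by at most $\epsilon QA^Q$.

Round every parameter towards zero to a multiple of $\epsilon=\delta/(QA^Q)$. The rounded networks remain in $\bar{\mathcal P}$ and form a $\delta$-net. Each nonzero parameter has at most $QA^2(2B/\epsilon+1)=e^{O(\tau^3)}$ choices of position and value. The convolutions have at most $L'C^2W'\lesssim N$ parameters. Hence
$$H\lesssim S\tau^3\lesssim\rho_nNd\,\tau^5.$$

Under (A), take $m=W$ and $H_i=H$, and use $\sum_ib_i^2<\infty$.

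Under (B), take $m=d$. At most $S_0$ neurons of the last hidden layer are not identically zero. A single output is therefore described by the convolutions and at most $2S_0+1$ nonzero FNN parameters, which gives $H_i\lesssim S_0\tau^3\lesssim\rho_nN\tau^5$.

In both cases $\sum_{i\le m}b_i^2H_i\lesssim\rho_nNd\,\tau^5$. Lemma 8, Theorem 1 and (2) now give
$$\mathbb E\|\hat f-f^\circ\|_{P_X}^2\lesssim\rho_nR_n+\frac{\rho_nNd\,\tau^5}n+\frac1n\lesssim\rho_nR_n\tau^5.\qquad∎$$

### A.2.1 PROOF OF LEMMA 8

The components $i>m$ add the same amount to every loss, so we may discard them. Write $h=g-f^\circ$ and $\hat h=\hat f-f^\circ$, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. By Jensen's inequality,
$$\mathbb Ee^{Z_j}\le1\ \text{ for }j\le M\quad\Longrightarrow\quad\mathbb E\max_{j\le M}Z_j\le\log M.\tag{5}$$

*The noise.* For fixed $h$, let $Z=\frac n{8\bar\sigma^2}(4\langle\xi,h\rangle_n-\|h\|_n^2)$. Conditioning on the inputs and computing the Gaussian moment generating function gives $\mathbb Ee^Z\le1$. Moving $g_i$ to a net point changes $h_i$ by at most $\delta$ and $h_i^2$ by at most $4b_i\delta$. Since $\mathbb E|\xi_i|\le\bar\sigma$, (5) yields
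$$\mathbb E\big[4\langle\xi,\hat h\rangle_n-\|\hat h\|_n^2\big]\le\frac{8\bar\sigma^2H}n+4\delta\sum_{i\le m}(b_i+\bar\sigma)=:\Delta.$$
For any fixed $g\in\mathcal G$, minimality gives $\|\hat h\|_n^2-2\langle\xi,\hat h\rangle_n\le\|h\|_n^2-2\langle\xi,h\rangle_n$. Double this inequality, take expectations and add the previous display:
$$\mathbb E\|\hat h\|_n^2\le2\|h\|_{P_X}^2+\Delta.\tag{6}$$

*The design.* For fixed $i$ and $h$, the variable $U=h_i(X)^2/(4b_i^2)$ lies in $[0,1]$. Thus $\mathbb Ee^{-U}\le1-\mathbb EU/2\le e^{-\mathbb EU/2}$. By independence, $Z=\frac n{8b_i^2}(\|h_i\|_{P_X}^2-2\|h_i\|_n^2)$ satisfies $\mathbb Ee^Z\le1$. Applying (5) on the net of the $i$-th components gives
$$\mathbb E\|\hat h_i\|_{P_X}^2\le2\,\mathbb E\|\hat h_i\|_n^2+\frac{8b_i^2H_i}n+12b_i\delta.$$
Sum over $i$ and insert (6). ∎

# B PROOF OF THEOREM 2

We use Assouad's method (see Tsybakov, 2009, Chapter 2) in the following form, proved in B.1.

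**Lemma 9.** Let $P_X=\lambda^\infty$, $0<c\le1$, $\kappa>0$, and let $d$ be any positive integer. Suppose the Gram matrix of $\phi_1,\dots,\phi_M\in L^2$ has its eigenvalues in $[\kappa/M,1/M]$. For $\omega\in\{0,1\}^{d\times M}$, put
$$f_i^\omega=c\,\sigma_i\sqrt{M/n}\,\sum_{k\le M}\omega_{ik}\phi_k\quad(i\le d),\qquad f_i^\omega=0\quad(i>d).$$
Then every estimator satisfies
$$\max_\omega\mathbb E_\omega\|\hat f-f^\omega\|_2^2\ge\frac{c^2\kappa M}{16n}\sum_{i\le d}\sigma_i^2.$$

*Proof of Theorem 2.* Our test functions are modulated Fejér kernels, a standard device in trigonometric approximation. For $m$ a power of two and $0\le k<m$, put
$$F(x)=\Big|\frac1m\sum_{l=0}^{m-1}e^{2\pi\mathrm ilx}\Big|^2=\frac1m\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{2\pi\mathrm ilx},\qquad\varphi_k(x)=F\Big(x-\frac km\Big)\cos(6\pi mx).$$
The frequencies of $\varphi_k$ satisfy $2m<|l|<4m$, and $\sum_k|\varphi_k(x)|\le\sum_kF(x-k/m)=1$. For $z\in\mathbb R^m$, let $\hat z(l)=\sum_kz_ke^{-2\pi\mathrm ilk/m}$. Parseval's identity, with $l$ and $l-m$ paired, gives
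$$\Big\|\sum_kz_k\varphi_k\Big\|_2^2=\frac1{2m^2}\sum_{l=0}^{m-1}\Big[\Big(1-\frac lm\Big)^2+\Big(\frac lm\Big)^2\Big]|\hat z(l)|^2.$$
The bracket lies in $[1/2,1]$, and $\sum_{l=0}^{m-1}|\hat z(l)|^2=m\|z\|_{\ell^2}^2$. So the Gram eigenvalues lie in $[1/(4m),1/m]$.

Here $v=0$. Let $T=a^\dagger\log_2N$, so that $T\le t$, $\sqrt{N/n}=2^{-T}$ and $d=\lceil2^{rT}\rceil$. Take any $s$ with $\gamma(s)\le T$ whose nonzero entries are all at least $2$, and let $D$ be their number. Form tensor products of the systems above, with $m=2^{s_j-2}$ in each of these coordinates. This gives $M=2^{|s|-2D}\le N$ functions $\phi_k$ with frequencies in $J(s)$ and $\sum_k|\phi_k|\le1$. Their Gram matrix is a Kronecker product, so Lemma 9 applies with $\kappa=4^{-D}$.

For $i\le d$,
$$\|f_i^\omega\|_\infty\le c\bar\sigma2^{-T}\le c\bar\sigma2^{1/r}i^{-1/r},\qquad\|f_i^\omega\|_{\mathcal F^\gamma_{p,q}}=2^{\gamma(s)}\|f_i^\omega\|_p\le c\bar\sigma.$$
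For a small constant $c$, every $f^\omega$ is therefore admissible, even under pointwise decay. Lemma 9 bounds the minimax risk below by a constant times $2^{|s|-4D}d/n$.

For mixed smoothness, put $s_j=\lfloor T/a^\dagger\rfloor$ at one index with $a_j=a^\dagger$, and zero elsewhere. Then $2^{|s|-4D}\ge N/32$.

For anisotropic smoothness, let $u_j=T/a_j$. Put $s_j=\lfloor u_j\rfloor$ if $u_j\ge2$, and $s_j=0$ otherwise. Since $\sum_ju_j=\log_2N$,
$$\log_2N-|s|+4D\le\sum_{u_j\ge2}5+\sum_{u_j<2}u_j\le4\sum_j\log_2(1+u_j)\le4\log_2\rho_n.$$
In both cases, (2) completes the proof. ∎

## B.1 PROOF OF LEMMA 9

Ignore the components with $\sigma_i=0$. Write the projection of $\hat f_i$ onto the span of the $\phi_k$ as $c\sigma_i\sqrt{M/n}\sum_k\hat\omega_{ik}\phi_k$, with real $\hat\omega_{ik}$. Then
$$\|\hat f_i-f_i^\omega\|_2^2\ge\frac{c^2\kappa\sigma_i^2}n\sum_k(\hat\omega_{ik}-\omega_{ik})^2.$$
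If $\omega$ and $\omega'$ differ only in the bit $(i,k)$, their sample laws have Kullback–Leibler divergence $c^2M\|\phi_k\|_2^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\omega$, rounding $\hat\omega_{ik}$ to $\{0,1\}$ therefore errs with probability at least $1/4$. Hence $\mathbb E(\hat\omega_{ik}-\omega_{ik})^2\ge1/16$. Sum over $i$ and $k$. ∎

# C PROOF OF PROPOSITION 4

This appendix is not used in the proofs of Theorems 1–3.

*Part 1.* Take $f_1^\circ=\sqrt2B_2\cos(2\pi x_1)$ and all other components zero, with $\sqrt2B_2\le\min\{2^{-a_1},B_\infty\}$. Assumption 1 holds, but $|f_1^\circ|>B_2$ on a set of measure $1/2$.

*A general lower bound.* Let $T$ be a positive integer. Take $M$ frequencies from blocks with $\gamma(s)\le T$, where $2^{T/a^\dagger}\le M\le4^T$. Apply Lemma 9 to the functions $e_l/\sqrt M$, with $\kappa=1$, $n=M4^T$ and $d=\lceil2^{rT}\rceil$. Then
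$$\|f_i^\omega\|_2\le c2^{-T},\qquad\|f_i^\omega\|_{\mathcal F^\gamma_{2,2}}\le c,\qquad\|f_i^\omega\|_\infty\le\sqrt2c.$$
These targets are admissible for small $c$, so
$$\mathcal R_n^*\gtrsim2^{-(2-r)T}=R_n\big(M2^{-T/a^\dagger}\big)^{\frac{(2-r)a^\dagger}{2a^\dagger+1}}\ge R_n\big(M2^{-T/a^\dagger}\big)^{1/3},\qquad\log n\asymp T.\tag{7}$$

*Part 2.* Here $a^\dagger=1$. Let $m$ be a power of two and $T=2m^2$. Then $a_j\le T$ exactly when $j<2m$. For these $j$, the ratios $T/a_j$ are integers with sum $T-m$. The number of frequencies with $\gamma(s)\le T$ is $M=\prod_{j<2m}(2^{T/a_j+1}-1)$, and
$$4^T\ge M\ge(3/2)^{2m-1}2^{T-m}=\tfrac23(9/8)^m2^T.$$
So (7) gives the first inequality.

The number of frequencies with $\gamma(s)<T$ is $\prod_{j<2m}(2^{T/a_j}-1)\le2^{T-m}$. Now take $n=2^{3T-m}$. For $i\le d=\lceil2^{rT}\rceil$, estimate these coefficients by $n^{-1}\sum_ky_i^{(k)}e_l(x^{(k)})$, and set all other coefficients to zero. Each estimate is unbiased with variance at most $(B_\infty^2+1)/n$. As $p=q=2$, the omitted frequencies of each output have squared norm at most $4^{-T}$. Therefore
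$$\mathcal R_n^*\lesssim d\,4^{-T}+d^{1-2/r}\lesssim2^{-(2-r)T}=R_n2^{-(2-r)m/3}.$$
Since $m\asymp\sqrt{\log n}$, this gives the second inequality.

*Part 3.* Here $a^\dagger=\mu$. Let $T=\mu k$ with $k$ large, and use the blocks with $|s|=k$ supported on the first $\mu$ coordinates. They contain $M=\binom{k+\mu-1}{\mu-1}2^k$ frequencies, so (7) gives the claim. ∎
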